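\documentclass[9pt,technote]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Small-Gain Proof of Robustness of Linear Predictor
Feedback for Distributed Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ponomarev proved that predictor feedback for a linear time-invariant
plant with discrete and distributed input delays is exponentially
stabilizing under small errors in the matrices and delays, provided that
the gain stabilizes the reduced, delay-free plant. We give a shorter proof
with the same explicit threshold, decay rate, and overshoot constants,
after correcting misprints in the latter. No Lyapunov--Krasovskii
functional is constructed and no minimization problem is solved. The
prediction error is treated as the input of an ordinary differential
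equation, and its weighted energy is absorbed into that of the control by
the inequality $e^z\geq 1+z$. The argument needs only an $L^1$ bound on
the error in the predictor kernel, which is weaker than the original
$L^2$ hypothesis.
\end{abstract}

\section{Notation}

Single bars $|\cdot|$ denote the Euclidean norm of a vector and the induced
norm of a matrix. For a symmetric matrix $P$, the extreme eigenvalues are
$\lambda_{\min}(P)$ and $\lambda_{\max}(P)$. If $P$ is positive definite,
written $P>0$, we put $|x|_P^2=x^TPx$.

A number $h\geq0$ bounding all delays is fixed throughout. A vector- or
matrix-valued function $\varphi$ on $[-h,0)$ has the norms
\begin{equation*}
\|\varphi\|_1=\int_{-h}^0|\varphi(\theta)|\,d\theta,\qquad
\|\varphi\|=\Big(\int_{-h}^0|\varphi(\theta)|^2\,d\theta\Big)^{1/2},
\end{equation*}
which satisfy $\|\varphi\|_1\leq\sqrt h\,\|\varphi\|$. The input history at
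time $t$ is $u_t(\theta)=u(t+\theta)$, $-h\leq\theta<0$. Differential
relations are understood almost everywhere.

\section{Introduction}

\subsection{The problem}

The plant has state $x\in\mathbb R^n$, input $u\in\mathbb R^r$, and dynamics
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+\sum_{i=1}^N B_iu(t-h_i)
+\int_{-h_{\rm int}}^0\!B_{\rm int}(\tau)u(t+\tau)\,d\tau .
\end{equation}
The delays $h_i$ and $h_{\rm int}$ lie in $[0,h]$. The function
$B_{\rm int}$ is piecewise continuous and is extended by zero to $[-h,0]$.
The predictor kernel of the plant is, for $-h\leq\theta\leq0$,
\begin{equation}\label{Q}
Q(\theta)=\sum_{i:\,-h_i\leq\theta}e^{-A(h_i+\theta)}B_i
+\int_{-h}^\theta e^{A(\tau-\theta)}B_{\rm int}(\tau)\,d\tau .
\end{equation}

The designer knows only a model of the same form, with data $\hat A$,
$\hat B_i$, $\hat B_{\rm int}$ and delays
$\hat h_i,\hat h_{\rm int}\in[0,h]$. Let $\hat Q$ be the kernel (\ref{Q})
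of the model, and let $\Delta Q=\hat Q-Q$. The feedback of Manitius and
Olbrot \cite{MO}, computed from the model with a constant gain $F$, is
\begin{equation}\label{control}
u(t)=F\Big(x(t)+\int_{-h}^0\hat Q(\theta)u(t+\theta)\,d\theta\Big),
\quad t\geq0 .
\end{equation}
The initial state $x(0)$ and the piecewise continuous history $u_0$ are
arbitrary. Assuming that $A+Q(0)F$ is Hurwitz, we want an explicit bound on
$\Delta Q$ under which (\ref{plant}), (\ref{control}) is exponentially
stable, together with explicit decay estimates.

\subsection{Previous results overview}

One line of work uses \emph{Lyapunov--Krasovskii functionals}. It gave
delay-robustness for one discrete delay \cite{Kr} and, for distributed
delays, nominal stability \cite{BK} and input-to-state stability
\cite{MNK}. The problem above was solved in this way by Ponomarev
\cite[Theorem~1]{Po}. His proof is the closest earlier work, and the only
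proof of that theorem known to us. It builds a functional on Artstein's
reduction \cite{Ar} and establishes three lemmas: an upper bound, a lower
bound, and a bound on the derivative. The lower bound comes from
minimizing over all input histories, by an orthogonal decomposition in
$L^2$ followed by a matrix quadratic minimization.

A second line uses \emph{small-gain arguments}. Karafyllis and Krstic
\cite{KK} treated time-varying perturbations of one discrete delay in
exponentially weighted supremum norms, and their method was adapted to
reaction--diffusion equations in \cite{LPS}. Our proof belongs to this
line but works in weighted $L^2$ norms. Its tools are classical: see
\cite{DV} for exponential weighting and for the bound of a convolution by
the $L^1$ norm of its kernel, \cite{Wi} for dissipation inequalities, and
\cite{HS} for their combination to obtain decay rates.

\subsection{Summary of the note}

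Section III verifies Artstein's identity and lists the constants.
Section IV proves Theorem~\ref{T}, which contains Ponomarev's theorem with
the misprints described in Remark~1 corrected. Corollary~\ref{C} applies
it to one discrete delay.

From \cite{Po} we keep the reduced form of the loop, the Lyapunov equation,
and the two elementary estimates that define the constants $k_1$ and $k_2$.
None of its lemmas is assumed. There are two simplifications. First, the
stability argument differentiates only a quadratic form on $\mathbb R^n$.
The delays enter through the fact that the prediction error is a weighted
average of shifts of $u$, and this is also why an $L^1$ hypothesis suffices.
Second, the Cauchy--Schwarz inequality recovers $x$ from the reduced state,
with the constant that \cite{Po} obtains by minimization.

\section{Reduced system}

\begin{lemma}[Artstein \cite{Ar}]\label{L}
Along a solution of (\ref{plant}) with locally bounded measurable input,
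the variable
\begin{equation}\label{y}
y(t)=x(t)+\int_{-h}^0Q(\theta)u(t+\theta)\,d\theta
\end{equation}
is locally absolutely continuous and satisfies $\dot y=Ay+Q(0)u$.
\end{lemma}

\begin{IEEEproof}
For $\tau\in[-h,0]$ and a matrix $C$, the function
$z(t)=\int_{t+\tau}^te^{A(t+\tau-s)}Cu(s)\,ds$ satisfies
\begin{equation*}
\dot z(t)=Az(t)+e^{A\tau}Cu(t)-Cu(t+\tau).
\end{equation*}
By Fubini's theorem, $y-x$ is the sum of these functions over
$(\tau,C)=(-h_i,B_i)$ plus their integral over $\tau$ with
$C=B_{\rm int}(\tau)$. The terms $e^{A\tau}Cu(t)$ add up to $Q(0)u(t)$, and
the terms $-Cu(t+\tau)$ cancel the input terms of (\ref{plant}).
\end{IEEEproof}

By Lemma~\ref{L} and variation of constants, (\ref{control}) is a linear
Volterra equation of the second kind for $u$, with a locally bounded
convolution kernel and continuous forcing. Hence the closed loop has a
unique solution for all $t\geq0$, and $u$ is continuous on $[0,\infty)$.

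The constants below are those of \cite{Po} (see Remark~1). Let $A+Q(0)F$ be
Hurwitz, take any $W'>0$ and $W''>0$, and define $V>0$ by
\begin{equation}\label{lyap}
(A+Q(0)F)^TV+V(A+Q(0)F)=-W'-2F^TW''F .
\end{equation}
With $\mu=\lambda_{\min}(W'')$, the rate and the threshold are given by
\begin{gather*}
\sigma=\frac{\lambda_{\min}(W')}{\lambda_{\max}(V)},\qquad
m_u=\mu e^{-\sigma h},\\
k_1=\frac{|VQ(0)F|}{\min\{\lambda_{\min}(V),m_u\}},\qquad
k_2=\frac{2\lambda_{\max}(W'')|F|^2}{m_u},\\
\varepsilon_*=\frac{\sqrt{k_1^2+4k_2\sigma}-k_1}{2k_2}.
\end{gather*}
Thus $\varepsilon_*$ is the positive root of
$k_1\varepsilon+k_2\varepsilon^2=\sigma$; if $F=0$, we set
$\varepsilon_*=\infty$. The overshoot also involves
\begin{gather*}
G=\int_{-h}^0Q(\theta)Q^T(\theta)\,d\theta,\qquad
m_x=\frac1{\lambda_{\max}(V^{-1}+m_u^{-1}G)},\\
M=\max\big\{2\lambda_{\max}(V),\
\lambda_{\max}(W'')+2hq^2\lambda_{\max}(V)\big\},
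\end{gather*}
where $q=\sup_{-h\leq\theta\leq0}|Q(\theta)|$.

\section{Robustness analysis}

\subsection{General result}

\begin{theorem}\label{T}
Let $A+Q(0)F$ be Hurwitz, and suppose that
\begin{equation}\label{hyp}
\|\Delta Q\|_1\leq\varepsilon\sqrt h
\quad\text{for some }\varepsilon\in[0,\varepsilon_*).
\end{equation}
Then $\hat\sigma=\sigma-k_1\varepsilon-k_2\varepsilon^2$ is positive, and
every solution of (\ref{plant}), (\ref{control}) satisfies, for $t\geq0$,
\begin{align}
|x(t)|^2&\leq\frac M{m_x}e^{-\hat\sigma t}
\big(|x(0)|^2+\|u_0\|^2\big),\label{estx}\\
\|u_t\|^2&\leq\frac M{m_u}e^{-\hat\sigma t}
\big(|x(0)|^2+\|u_0\|^2\big).\label{estu}
\end{align}
In particular, if $\|\Delta Q\|<\varepsilon_*$, one may take
$\varepsilon=\|\Delta Q\|$. This case is Theorem~1 of \cite{Po}.
\end{theorem}

\begin{IEEEproof}
Put $\kappa=k_1\varepsilon+k_2\varepsilon^2$, so that
$\hat\sigma=\sigma-\kappa>0$. Write $\Delta Q=\varepsilon D$ almost
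everywhere, with $\|D\|_1\leq\sqrt h$ (take $D=0$ if $\varepsilon=0$), and
let $w(t)=\int_{-h}^0D(\theta)u(t+\theta)\,d\theta$. By Lemma~\ref{L}, the
loop reads
\begin{equation*}
u=Fy+\varepsilon Fw,\qquad
\dot y=(A+Q(0)F)y+\varepsilon Q(0)Fw .
\end{equation*}

\emph{From $w$ to $u$.} We have $\sigma|y|_V^2\leq|y|_{W'}^2$ and
$\mu|u|^2\leq2|Fy|_{W''}^2+2\varepsilon^2|Fw|_{W''}^2$. Using (\ref{lyap})
and then $2|y||w|\leq|y|^2+|w|^2$, we obtain
\begin{align}
\frac d{dt}|y|_V^2+\sigma|y|_V^2+\mu|u|^2
&\leq2\varepsilon y^TVQ(0)Fw+2\varepsilon^2|Fw|_{W''}^2\nonumber\\
&\leq\kappa\big(|y|_V^2+m_u|w|^2\big).\label{diss}
\end{align}

\emph{From $u$ to $w$.} Fix $t\geq0$ and consider the finite number
\begin{equation*}
U=\int_{-h}^te^{\hat\sigma(s+h)}|u(s)|^2\,ds
\ \geq\ e^{\hat\sigma t}\|u_t\|^2 .
\end{equation*}
In $L^2([0,t],e^{\hat\sigma s}ds)$, each shift $u(\cdot+\theta)$ with
$-h\leq\theta\leq0$ has norm at most $\sqrt U$. The triangle inequality for
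integrals in this space gives
\begin{equation}\label{conv}
\int_0^te^{\hat\sigma s}|w(s)|^2\,ds\leq\|D\|_1^2\,U\leq hU .
\end{equation}

\emph{Closing the loop.} Move $\kappa|y|_V^2$ to the left in (\ref{diss}),
integrate over $[0,t]$ with weight $e^{\hat\sigma s}$, and add
$\mu\int_{-h}^0e^{\hat\sigma s}|u(s)|^2ds\leq\mu\|u_0\|^2$. By (\ref{conv})
and the identity $\mu e^{-\hat\sigma h}=m_ue^{\kappa h}$,
\begin{equation*}
e^{\hat\sigma t}|y(t)|_V^2+m_u\big(e^{\kappa h}-\kappa h\big)U
\leq|y(0)|_V^2+\mu\|u_0\|^2 .
\end{equation*}
Since $e^{\kappa h}-\kappa h\geq1$, it follows that
\begin{equation}\label{decay}
|y(t)|_V^2+m_u\|u_t\|^2
\leq e^{-\hat\sigma t}\big(|y(0)|_V^2+\mu\|u_0\|^2\big).
\end{equation}

\emph{Returning to $x$.} By (\ref{y}),
$|y(0)|^2\leq2|x(0)|^2+2hq^2\|u_0\|^2$, so the last bracket in (\ref{decay})
is at most $M(|x(0)|^2+\|u_0\|^2)$. This proves (\ref{estu}). Now take the
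scalar product of (\ref{y}) with $x=x(t)$ and apply the Cauchy--Schwarz
inequality, first to each term and then in $\mathbb R^2$:
\begin{align*}
|x|^2&\leq|x|_{V^{-1}}|y|_V+(x^TGx)^{1/2}\|u_t\|\\
&\leq\big(x^T(V^{-1}+m_u^{-1}G)x\big)^{1/2}
\big(|y|_V^2+m_u\|u_t\|^2\big)^{1/2}.
\end{align*}
The first factor is at most $|x|/\sqrt{m_x}$. Hence $m_x|x(t)|^2$ does not
exceed the left side of (\ref{decay}), which proves (\ref{estx}).
\end{IEEEproof}

\textit{Remark 1 (misprints):} In the arXiv text of \cite{Po}, the integral
defining $G$ and the maximum of $|Q|$ are written over $[0,h]$. We read
this as $[-h,0]$, the interval on which $Q$ acts. Also, the first entry of
$M$ carries an extra factor $|e^{Ah}|^2$ there. If $|e^{Ah}|\geq1$, our $M$
is no larger, so the estimates with that factor follow from ours. If
$|e^{Ah}|<1$, the factor can make them false. For example, take a scalar
plant with zero input coefficients, an exact model, $A=-1$, $h=F=W'=1$, and
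$W''=1/2$. Then $V=m_x=1$ and the printed $M$ is
$\max\{2e^{-2},1/2\}=1/2$. At $t=0$ with $u_0=0$, estimate (\ref{estx})
would say $|x(0)|^2\leq|x(0)|^2/2$.

\textit{Remark 2 (small parameter errors):} With the plant, $F$, $W'$,
$W''$, and $h$ fixed, the threshold $\varepsilon_*$ does not depend on the
model. Let $\hat A\to A$, $\hat B_i\to B_i$, $\hat h_i\to h_i$, and
$\hat h_{\rm int}\to h_{\rm int}$. Let $\hat B_{\rm int}-B_{\rm int}\to0$
uniformly on $[-\min\{h_{\rm int},\hat h_{\rm int}\},0]$, with
$\hat B_{\rm int}$ uniformly bounded, as is implicit in \cite{Po}. Then
$\|\hat B_{\rm int}-B_{\rm int}\|_1\to0$. By (\ref{Q}), the kernels $\hat Q$
are uniformly bounded and converge to $Q$ at every
$\theta\notin\{-h_1,\dots,-h_N\}$. Dominated convergence gives
$\|\Delta Q\|\to0$, so Theorem~\ref{T} applies to every model that is
sufficiently accurate in this sense.

\subsection{Special case: one discrete delay}

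When the only error is in a single delay, (\ref{hyp}) leads to a simple
explicit test.

\begin{corollary}\label{C}
Let $\delta,\hat\delta\geq0$ and $h=\max\{\delta,\hat\delta\}>0$. Suppose
that $A+e^{-A\delta}BF$ is Hurwitz, and compute $\varepsilon_*$ with
$Q(0)=e^{-A\delta}B$. If
\begin{equation}\label{onedelay}
|B|\,\Big|\int_\delta^{\hat\delta}e^{|A|s}\,ds\Big|<\varepsilon_*\sqrt h,
\end{equation}
then the following loop is exponentially stable:
\begin{align*}
\dot x(t)&=Ax(t)+Bu(t-\delta),\\
u(t)&=F\Big(x(t)+\int_{-\hat\delta}^0
e^{-A(\hat\delta+\theta)}Bu(t+\theta)\,d\theta\Big).
\end{align*}
\end{corollary}

\begin{IEEEproof}
Let $a=|A|$ and $\eta=|\hat\delta-\delta|$. Up to sign, $\Delta Q(s-h)$
equals $e^{-As}B$ for $0\leq s<\eta$ and $(e^{-As}-e^{-A(s-\eta)})B$ for
$\eta\leq s\leq h$. Comparing power series gives
$|\Delta Q(s-h)|\leq|B|g(s)$, where
\begin{equation*}
g(s)=\begin{cases}
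e^{as},&0\leq s<\eta,\\
e^{as}-e^{a(s-\eta)},&\eta\leq s\leq h.
\end{cases}
\end{equation*}
Since $\int_0^hg(s)\,ds=\int_{h-\eta}^he^{as}\,ds$, the left side of
(\ref{onedelay}) bounds $\|\Delta Q\|_1$. Apply Theorem~\ref{T} with
$\varepsilon=\|\Delta Q\|_1/\sqrt h$.
\end{IEEEproof}

Corollary~\ref{C} contains Corollary~1 of \cite{Po}, apart from the
delay-free case $h=0$, which Theorem~\ref{T} covers directly. Indeed, the
mismatch condition there rearranges to
\begin{equation*}
\frac{|B|^2}{2a}\Big(e^{2a\eta}-1+(e^{2ah}-1)(e^{a\eta}-1)^2\Big)
<\varepsilon_*^2,
\end{equation*}
read as $|B|^2\eta<\varepsilon_*^2$ when $a=0$. Its left side is at least
$|B|^2\int_0^hg^2\geq h^{-1}|B|^2(\int_0^hg)^2$, so it implies
(\ref{onedelay}).

The guaranteed rate improves as well. As $\hat\delta\to\delta>0$, the
choice of $\varepsilon$ in the last proof gives
$\sigma-\hat\sigma=O(\eta)$. The choice $\varepsilon=\|\Delta Q\|$ loses an
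amount of order $\sqrt\eta$ whenever $BF\neq0$. Condition (\ref{onedelay})
is only sufficient; a test for this case in terms of characteristic roots
is given in \cite{KK}.

\section{Conclusions}

Ponomarev's robustness theorem, with its explicit constants, follows from
a dissipation inequality for the reduced ordinary differential equation,
the triangle inequality for shifts of the input, and the Cauchy--Schwarz
inequality. Under the same assumption that $A+Q(0)F$ is Hurwitz, and for
$h>0$, the proof allows $\|\Delta Q\|$ to be replaced in both the threshold
and the decay rate by $\|\Delta Q\|_1/\sqrt h$, which is never larger.

\end{document}
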